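# An Extreme Ray Criterion for Lagrange Multipliers in the Predual, with Application to Linear Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constraints with values in a dual Banach space that satisfy the Zowe–Kurcyusz condition. Their derivative is assumed to be the sum of a weakly compact operator, whose adjoint has separable range, and an operator satisfying an interior point condition and a decomposition rule of Yosida–Hewitt type. We prove that all costs of a given class have a multiplier in the predual if and only if the extremal linear costs have one. We apply this to linear autonomous delay systems with closed attainable subspace, locally attainable final function and a fixed compact convex control set. The result is a necessary and sufficient condition for the maximum principle to hold, with integrable adjoint variable, for every smooth, possibly time-dependent, performance index. A conjecture of Colonius is shown to be false in general and true whenever this condition fails.

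## 1. Introduction

This paper determines when a Lagrange multiplier can be taken in the predual of the constraint space. Section 3 contains an abstract multiplier theorem. Section 4 applies it to linear delay systems with prescribed final function and pointwise control restrictions.

The basic existence theorem for multipliers in Banach spaces is due to Robinson [17] and to Zowe and Kurcyusz [23]. Colonius [8, Theorem 3.3] gave a penalty proof for a dual constraint space $Z$ embedded in a Hilbert space, with no regularity condition on finitely many further constraints. Kanzow, Steck and Wachsmuth [13] treated augmented Lagrangians in a similar setting. Liu, Lü, Zhang and Zhang [15] weakened the constraint qualification to finite codimensionality for reflexive constraint spaces. All these results place the multiplier in $Z^*$, so for $Z=L_\infty$ it need not be a function.

Sufficient conditions for integrable multipliers are classical. They include relatively complete recourse, due to Rockafellar and Wets [18, 19], and regularity of mixed constraints. For nonregular mixed constraints, Dubovitskii and Milyutin replaced the singular part of the multiplier by a measure; see Dmitruk and Osmolovskii [11] and, for nondegeneracy, Becerril and Cortez [3]. We follow the viewpoint of Gould and Tolle [12]: fix the constraints and a feasible point, and ask for the exact condition that works for every cost. Under the Zowe–Kurcyusz condition and the structural assumptions (A1)–(A3) below, we add two conclusions to [8, Theorem 3.3]:

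(i) the part of the multiplier outside the predual can be replaced by an integral over extremal linear costs, none of which has a multiplier in the predual;

(ii) all costs have multipliers in the predual if and only if the extremal ones do.

The space $Z$ need not be a function space.

Delay systems with a function as target were studied in [1, 2, 4, 8, 9, 10]. For a closed attainable subspace, [8, Theorem 4.3] yields a bounded adjoint variable under three hypotheses: weak* lower semicontinuity of the cost, local attainability of velocities, and uniform interiority of $B_0u^0(t)$ on the last delay interval. We remove the first two and weaken the third. For a locally attainable target and a constant control set we find the exact condition for integrable adjoint variables. It is also exact for bounded ones if $B_0$ is injective or the control set is a polytope. In [8, section 4] it was conjectured that, under local attainability, the interiority hypothesis is necessary. Example 1 refutes this, and Corollary 4.2 gives the corrected statement.

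## 2. Notation

All Banach spaces are real. We write $c(v)$ or $\langle c,v\rangle$ for the value of a functional. For a cone $D$, the dual cone $D^*$ consists of the continuous functionals that are nonnegative on $D$, and $\operatorname{cone}M:=\bigcup_{\alpha\ge0}\alpha M$. A functional on $L_\infty$ given by an integrable kernel is identified with that kernel. The indicator function of $M$ is $1_M$. The measurable selection theorems of Castaing, Filippov and Aumann are used in their standard forms [6].

For $h>0$ and $t_0<t_1-h$ we put $T=[t_0,t_1]$, $T_0=[t_0,t_1-h]$ and $T_1=[t_1-h,t_1]$.

## 3. Lagrange Multipliers in the Predual

We first isolate the part of a cost that may require a singular multiplier. We then make this part as small as possible and represent it by Choquet's theorem.

*Problem 1:* Minimize $g_0(q)$ subject to
$$g(q)=(g_1(q),g_2(q))\in-K\subset\mathbb R^n\times Z,\qquad q\in Q\subset Y.$$

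Here $Y,Z$ are Banach spaces, $Q$ is closed and convex, $K=K_1\times K_2$ is a closed convex cone, $g$ is continuously Fréchet differentiable, and $g_0$ is Fréchet differentiable.

Fix a feasible point $q^0$ and put
$$G=(G_1,G_2):=Dg(q^0),\qquad Q_0:=\operatorname{cone}(Q-q^0),$$
$$P=P_1\times P_2:=\operatorname{cone}(K+g(q^0)),\qquad \mathcal T:=\{v\in Q_0:Gv\in-P\}.$$
Thus $P^*=\{l\in K^*:\langle l,g(q^0)\rangle=0\}$. A *multiplier for* $c\in Y^*$ is an element $l=(l_1,l_2)\in P^*$ with $c+G^*l\in Q_0^*$. We use the regularity condition
$$G_2Q_0+P_2=Z\tag{3.1}$$
and the stronger nondegeneracy condition of Zowe and Kurcyusz,
$$GQ_0+P=\mathbb R^n\times Z.\tag{3.2}$$
They follow from the corresponding conditions in [8, Theorem 3.3].

**Lemma 3.1** (Zowe–Kurcyusz). *Assume* (3.2).

(i) *If $q^0$ is a local solution, then $Dg_0(q^0)$ has a multiplier.*

(ii) *A functional $c$ has a multiplier if and only if $c\in\mathcal T^*$.*

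(iii) *There is $\gamma$ such that $\|l\|\le\gamma\|c\|$ whenever $l$ is a multiplier for $c$.*

*Proof.* Part (i) is [23, Theorem 3.1]. Applied to the linearized problem, it gives the nontrivial half of (ii). By [23, Theorem 2.1] there is $\gamma$ such that each $z$ in the unit ball is $Gv+k$ with $v\in Q_0$, $\|v\|\le\gamma$ and $k\in P$. Then $l(z)\ge-c(v)\ge-\gamma\|c\|$. □

Let $W\subset Z^*$ be nonempty, convex, symmetric and weakly* compact, and let $Z_0$ be the norm closure of $\bigcup_kkW$. We seek multipliers with $l_2\in Z_0$.

The main case is that of [8], where $Z$ is a dual space with a weakly* continuous injection $j$ into a Hilbert space $H$. Take for $W$ the image under $j^*$ of the unit ball of $H$. The space $j^*H$ lies in the predual and separates the points of $Z$, so **$Z_0$ is the predual of $Z$**. Every separable predual arises in this way.

The derivatives of the costs range over a closed subspace $Y_0\subset Y^*$ containing $G_1^*\mathbb R^n$, for instance a predual of $Y$. We write $G_2=B+C$ with bounded operators $B,C$, put
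$$S:=\{s\in P_2^*:B^*s\in Q_0^*\},$$
and assume:

**(A1)** $C$ is weakly compact, and $C^*Z^*$ is a separable subspace of $Y_0$.

**(A2)** $BQ_0+P_2$ has an interior point.

**(A3)** If $c\in Y_0$, $l_2\in P_2^*$ and $c+B^*l_2\in Q_0^*$, then $l_2=\rho+s$ with $\rho\in Z_0\cap P_2^*$, $s\in S$ and $c+B^*\rho\in Q_0^*$.

If $Y$ is separable and reflexive and $K_2$ has an interior point, these hold with $B=0$ and $Y_0=Y^*$ (take $\rho=0$). In section 4, $B$ is a multiplication operator and (A3) comes from the Yosida–Hewitt decomposition.

Define
$$N:=Y_0\cap\mathcal T^*,\qquad L:=N\cap(-N),\qquad E:=-C^*S,$$
$$N_0:=\{c\in Y_0:c\text{ has a multiplier with }l_2\in Z_0\}.$$
Both $N_0$ and $E$ are convex subcones of $N$; for $E$, note that $(0,s)$ is a multiplier for $-C^*s$. An element $a\in N\setminus L$ is *extremal* if $a=c_1+c_2$ with $c_i\in N$ implies $c_i\in\mathbb R_+a+L$.

In Lemmas 3.2–3.6 we assume (3.2) and (A1)–(A3). The first is an abstract form of the link between singular multipliers and induced constraints found in [18, 19].

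**Lemma 3.2.** $N=N_0+E$.

*Proof.* Let $l$ be a multiplier for $c\in N$. Apply (A3) to $c+G_1^*l_1+C^*l_2\in Y_0$ and $l_2$. We obtain $l_2=\rho+s$, where $(l_1,\rho)$ is a multiplier for $c+C^*s$. □

Let $V$ be the closure of $C^*Z^*$.

**Lemma 3.3.** *There is $\bar v$ in the closure of $\mathcal T$ such that $\chi(c):=c(\bar v)$ has the following properties.*

(i) *If $c\in N\cap V$ and $\chi(c)=0$, then $c\in L$.*

(ii) *$\chi>0$ on $E\setminus\{0\}$. The sets $\{e\in E:\chi(e)\le\alpha\}$ and $E_1:=\{e\in E:\chi(e)=1\}$ are convex, weakly compact and weakly metrizable.*

(iii) *$L\subset N_0$.*

*Proof.* The unit ball of $V^*$ is weakly* compact and metrizable. Choose $v_j\in\mathcal T$ with $\|v_j\|\le1$ whose images in $V^*$ are weakly* dense in the image of $\{v\in\mathcal T:\|v\|\le1\}$. Put $\bar v=\sum2^{-j}v_j$. If $c\in N\cap V$ vanishes at $\bar v$, it vanishes at every $v_j$, hence on $\mathcal T$. This proves (i).

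By (A2) there are $\bar z\in Z$ and $\eta>0$ with $s(\bar z)\ge\eta\|s\|$ on $S$. So $S_1:=\{s\in S:s(\bar z)=1\}$ is weakly* compact. Suppose $\chi(-C^*s)=0$ for some $s\in S_1$. By (i), $C^*s$ has a multiplier $l'$. Then $l'+(0,s)$ is a multiplier for $0$, and Lemma 3.1(iii) gives $l'=(0,-s)$. This means $-s\in S$, contradicting $s(\bar z)=1$.

The weakly* continuous function $s\mapsto\chi(-C^*s)=-s(C\bar v)$ is therefore positive on $S_1$. Hence $\chi(-C^*s)\ge\eta'\|s\|$ on $S$ for some $\eta'>0$. The sets in (ii) are thus images of weakly* compact convex sets under $-C^*$. This map is weak*-to-weak continuous because $C$ is weakly compact. Since $V$ is separable, (ii) follows.

If $c\in L$, write $c=r+e$ by Lemma 3.2. From $\chi(c)=0$ we get $\chi(e)=0$, so $e=0$ and $c\in N_0$. □

Call $e\in E$ *reducible* if there is $e'\in E$ with $e-e'\in N_0$ and $\chi(e')<\chi(e)$. Otherwise $e$ is *irreducible*. The cone $N_0$ need not be closed, so compactness alone does not produce irreducible elements. We use an iteration of Brézis–Browder type [5].

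**Lemma 3.4.** *For each $c\in N$ there is an irreducible $e\in E$ with $c-e\in N_0$.*

*Proof.* Take $e_0\in E$ with $c-e_0\in N_0$. Given $e_k$, choose $e_{k+1}\in E$ with $e_k-e_{k+1}\in N_0$ and
$$\chi(e_{k+1})\le\inf\{\chi(e'):e'\in E,\ e_k-e'\in N_0\}+2^{-k}.$$
The numbers $\chi(e_k)$ do not increase, so a subsequence of $(e_k)$ converges weakly to some $e\in E$.

We claim that $e_k-e\in N_0$ for each $k$. Put $d_0=e_k$. By Mazur's theorem there are convex combinations $d_1,d_2,\dots$ of successive disjoint finite blocks of $(e_i)_{i>k}$ with $\|d_j-e\|\le2^{-j}$. Each $d_j-d_{j+1}$ is a convex combination of differences $e_i-e_{i'}$ with $i<i'$. It therefore has a multiplier $l^j$ with $l^j_2\in Z_0$. By Lemma 3.1(iii), $\sum_jl^j$ converges in norm. Its sum is a multiplier for $e_k-e$ with second component in $Z_0$, which proves the claim.

In particular $c-e\in N_0$. If $e'\in E$ and $e-e'\in N_0$, then $e_k-e'\in N_0$ for all $k$. Hence $\chi(e)\le\chi(e_{k+1})\le\chi(e')+2^{-k}$, and $e$ is irreducible. □

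The next proof adapts the argument of Choquet's capacitability theorem [7]. The description of $Z_0$ used in it comes from the theory of weakly compactly generated spaces [21].

**Lemma 3.5.** *Let $\mu\ge0$ be a finite Borel measure on $E_1$. If $e=\int a\,d\mu(a)$ is irreducible, then $\mu$-almost every $a$ is irreducible.*

*Proof.* Let $J$ be the set of reducible points of $E_1$. Suppose that its outer measure satisfies $\mu^*(J)>\alpha>0$. Let $U$ be the closed unit ball of $Z^*$. For positive integers $k_0,\dots,k_j$, let $\Delta(k_0,\dots,k_j)$ consist of the triples $(a,e',l)$ such that
$$a\in E_1,\quad e'\in E,\quad \chi(e')\le1-1/k_0,\quad l\text{ is a multiplier for }a-e',$$
$$l_2\in k_iW+2^{-i}U\qquad(1\le i\le j).$$
This set is convex. By Lemmas 3.1(iii) and 3.3(ii) it is compact, with the weak topology for $a,e'$ and the weak* topology for $l$.

Let $J(k_0,\dots,k_j)$ be the set of first components of those triples for which also $l_2\in Z_0$. Then $J$ is the increasing union of the sets $J(k_0)$, and $J(k_0,\dots,k_j)$ is the increasing union of the sets $J(k_0,\dots,k_j,k)$. The outer measure $\mu^*$ is continuous along increasing unions. So we can choose $k_0,k_1,\dots$ with $\mu^*(J(k_0,\dots,k_j))>\alpha$ for all $j$.

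Let $\Delta$ be the intersection of the corresponding decreasing compact sets, and let $F$ be its projection to $E_1$. By compactness, $F$ is the intersection of their projections. Thus $F$ is compact and convex, with $\mu(F)\ge\alpha$. Every triple in $\Delta$ has $l_2\in Z_0$, because $\operatorname{dist}(l_2,Z_0)\le2^{-i}$ for all $i$.

The barycenter $\bar a$ of $\mu|_F/\mu(F)$ lies in $F$. Hence $\bar a-e'\in N_0$ for some $e'\in E$ with $\chi(e')<1$. The element
$$e'':=\int_{E_1\setminus F}a\,d\mu(a)+\mu(F)e'\in E$$
satisfies $e-e''\in N_0$ and $\chi(e'')<\chi(e)$, a contradiction. □

Let $\pi:Y_0\to Y_0/L$ be the quotient map.

**Lemma 3.6.** *If $a\in E_1$ is irreducible and $\pi a$ is an extreme point of $\pi E_1$, then $a$ is extremal and $a\notin N_0$.*

*Proof.* Since $\chi(a)=1$, we have $a\notin L$. If $a\in N_0$, then $a$ would be reducible with $e'=0$.

Let $a=c_1+c_2$ with $c_i\in N$, and write $c_i=r_i+e_i$ by Lemma 3.2. Then $r_1+r_2=a-e_1-e_2\in N_0\cap V$. Irreducibility gives $\chi(r_1+r_2)=0$. By Lemma 3.3(i), $r_1+r_2\in L$, so $r_1,r_2\in L$. Hence $\pi a=\pi e_1+\pi e_2$ and $\chi(e_1)+\chi(e_2)=1$. As $\pi a$ is extreme, $\pi c_i=\pi e_i=\chi(e_i)\pi a$. □

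We come to the main result.

**Theorem 3.1** (Lagrange Multiplier Theorem). *Assume* (3.2) *and* (A1)–(A3).

(i) *Let $c\in N$; for instance, let $q^0$ be a local solution and $c=Dg_0(q^0)\in Y_0$. There are $l\in K^*$ with $\langle l,g(q^0)\rangle=0$ and $l_2\in Z_0$, and a finite Borel measure $\mu\ge0$ on $E_1$, such that*
$$[c+Dg(q^0)^*l](q-q^0)\ \ge\ \int a(q-q^0)\,d\mu(a)\qquad\text{for all }q\in Q,\tag{3.3}$$
*and $\mu$-almost every $a$ is extremal and lies outside $N_0$.*

(ii) *The following are equivalent:*

- (a) *for every $g_0$ with $Dg_0(q^0)\in Y_0$ for which $q^0$ is a local solution, $Dg_0(q^0)$ has a multiplier with $l_2\in Z_0$;*
- (b) *every extremal element of $N$ that lies in $E$ has a multiplier with $l_2\in Z_0$.*

*Proof.* (i) Take $e$ from Lemma 3.4. If $e=0$, put $\mu=0$. Otherwise we use Choquet's theorem [16, section 3]: each point of a metrizable compact convex subset of a locally convex space is the barycenter of a probability measure carried by the extreme points.

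Apply it to $\pi e/\chi(e)\in\pi E_1$. Lift the measure along the continuous surjection $\pi:E_1\to\pi E_1$ of compact metric spaces, and multiply by $\chi(e)$. This gives $\mu$ such that $\pi a$ is extreme for almost all $a$, and $\tilde e:=\int a\,d\mu$ differs from $e$ by an element of $L$. Since $L\subset N_0$ and $\chi=0$ on $L$, the element $\tilde e$ is irreducible and $c-\tilde e\in N_0$. The latter is (3.3). Lemmas 3.5 and 3.6 give the assertion on $\mu$.

(ii) Under (b), the measure in (i) vanishes, which proves (a). Conversely, let $c\in N$ have a multiplier $l$, and define
$$g_0(q):=(c+G^*l)(q-q^0)-\langle l,g(q)\rangle.$$
This $C^1$ function is nonnegative on the feasible set, vanishes at $q^0$, and has derivative $c$ there. So (a) implies $N=N_0$. □

As in [8], the finite dimensional constraint needs no regularity.

**Corollary 3.1.** *Assume* (3.1) *and* (A1)–(A3). *Let $q^0$ be a local solution with $Dg_0(q^0)\in Y_0$. Then the conclusion of Theorem* 3.1(i) *holds for $c=-l_0Dg_0(q^0)$, with $l_0\le0$ and $(l_0,l_1)\ne(0,0)$. If* (3.2) *holds, $l_0=-1$. If it fails, $N$, $N_0$ and $E_1$ refer to the problem without $g_1$.*

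*Proof.* Only the second case needs proof. By (3.1), the convex cone $\{\xi\in\mathbb R^n:(\xi,0)\in GQ_0+P\}$ is then not all of $\mathbb R^n$. Choose $l_1\neq0$ in its dual cone. Then $l_1\in P_1^*$, and $G_1^*l_1$ is nonnegative on $\{v\in Q_0:G_2v\in-P_2\}$. Apply Theorem 3.1(i) to this functional and the constraint $g_2$ alone, and put $l_0=0$. □

The criterion also applies to operator inequalities.

**Corollary 3.2.** *Let $Y$ be separable and reflexive, $Y_0=Y^*$, and $Z$ the space of bounded self-adjoint operators on a separable Hilbert space. Let $K_2$ be the positive cone, let $g_1$ be absent, and assume* (3.1). *Every cost for which $q^0$ is a local solution has a trace class multiplier if and only if every extremal $a\in N\setminus Q_0^*$ equals, modulo $L$, one of the functionals*
$$e_\xi(v):=-\langle(G_2v)\xi,\xi\rangle,\qquad\xi\in\ker g_2(q^0).$$

*Proof.* Take $B=0$. Lemma 3.3(iii) with $W=\{0\}$ gives $L\subset Q_0^*$. Now let $Z_0$ be the trace class. Elements of $Q_0^*$ have the multiplier $0$, and elements of $e_\xi+L$ have the multiplier $\xi\otimes\xi$. Sufficiency follows from Theorem 3.1(ii).

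Conversely, a trace class multiplier for $a$ has the form $\sum\xi_i\otimes\xi_i$ with $\xi_i\in\ker g_2(q^0)$. So $a=r+\sum e_{\xi_i}$ with $r\in Q_0^*$. If $a$ is extremal, all these terms lie in $\mathbb R_+a+L$. If also $a\notin Q_0^*$, then $r\in L$, so some $e_{\xi_i}$ is outside $L$. Rescale this $\xi_i$. □

**Remark 3.1.** Let $W$ be the unit ball of $Z^*$, $Y_0=Y^*$ and $C=0$. Then (3.1) implies (A1)–(A3), and $E=\{0\}$. So Corollary 3.1 contains the statement of [8, Theorem 3.3]. This special case rests on [23] and is not new. What is new is the location of the multiplier when $Z_0\neq Z^*$.

**Remark 3.2.** Assumption (A1) cannot be omitted, even under all the hypotheses of [8]. Let $Q=Y=L_\infty((0,1),\mathbb R^2)$ and $Z=L_\infty((0,1)^2)$, with preduals $Y_0,Z_0$ and positive cone $K_2$. Take
$$g_2(q)(s,t)=-q_1(s)-tq_2(s),\qquad q^0=0,\qquad B=0,$$
and no $g_1$. Then (3.2), (A2) and (A3) hold. The cone $N=\{(\alpha+\beta,\beta):0\le\alpha,\beta\in L_1\}$ has no extremal elements. Yet $c=(1,0)\in N$ has no integrable multiplier $\rho\ge0$, since this would require $\int\rho(s,t)\,dt=1$ and $\int t\rho(s,t)\,dt=0$.

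## 4. Optimal Control of Linear Delay Systems

We first obtain a maximum principle with a measure in the adjoint equation. Theorem 3.1 then decides when the measure can be omitted. Two examples close the section.

*Problem 2:* Minimize $\int_Tf(t,x(t),u(t))\,dt$ subject to
$$\dot x(t)=A_0x(t)+A_1x(t-h)+B_0u(t),\qquad x_{t_0}=\varphi_0,\qquad x_{t_1}=\varphi_1,\tag{4.1}$$
$$u\in\mathcal U:=\{u\in L_\infty(T,\mathbb R^m):u(t)\in\Omega(t)\text{ a.e.}\}.$$

Here $x(t)\in\mathbb R^n$, $x_t(s)=x(t+s)$ for $s\in[-h,0]$, and $B_0\ne0$. The initial function $\varphi_0$ is integrable, with a given value at $0$. The sets $\Omega(t)$ are nonempty, compact, convex, uniformly bounded and measurable in $t$.

A *performance index* is given by an integrand $f$ that is measurable in $t$ and $C^1$ in $(x,u)$. We require that $f$ and $D_{(x,u)}f$ are bounded on bounded sets, and that $D_{(x,u)}f$ is continuous in $(x,u)$ uniformly in $t$. This covers the autonomous integrands of [8] and the time-dependent one in its example. Local solutions are understood in the $L_\infty$-norm.

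Put $\mathcal B=\operatorname{Im}B_0$ and $\mathcal R=\sum_{i<n}A_0^i\mathcal B$. **Throughout this section we assume**
$$A_1\mathcal R\subset\mathcal B.\tag{4.2}$$
By [14], as quoted in [8, section 4], this is equivalent to closedness in $W^{1,\infty}$ of the attainable subspace $\mathcal A_\infty$ of the unconstrained system. That subspace then consists of the $\varphi\in W^{1,\infty}$ with $\varphi(-h)\in\mathcal R$ and $\dot\varphi-A_0\varphi\in\mathcal B$ a.e.

Fix a feasible pair $(x^0,u^0)$. Let $z_v$ be the trajectory with control $v$ and zero initial function. By (4.2), it takes values in $\mathcal R$. Put $Y=L_\infty(T,\mathbb R^m)$, $Z=L_\infty(T_1,\mathcal B)$, $Q=\mathcal U$, $K=\{0\}$, and
$$G_1v=z_v(t_1-h)\in\mathcal R,\qquad (Bv)(t)=B_0v(t),\qquad(Cv)(t)=A_1z_v(t-h)\quad(t\in T_1).\tag{4.3}$$
With $G_2=B+C$, the end condition becomes $g(u):=G(u-u^0)=0$. All feasible trajectories agree on $T_1$, so we may take
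$$g_0(u)=\int_{T_0}f(t,x^0+z_{u-u^0},u)\,dt+\int_{T_1}f(t,x^0,u)\,dt.$$
The kernel of $Dg_0(u^0)$ is bounded and equals $D_uf$ on $T_1$. Since $|G_1v|+\|Cv\|\le\mathrm{const}\int_{T_0}|v|$, all functionals $G_1^*l_1$ and $C^*l_2$ have bounded kernels that vanish on $T_1$. An integrable kernel belongs to $Q_0^*$ if and only if it lies a.e. in
$$\Omega^+(t):=\{w:w\cdot(\omega-u^0(t))\ge0\text{ for all }\omega\in\Omega(t)\}.$$

The variation of constants formula and analyticity give the following fact.

**(K)** For $\theta\in(t_0,t_1]$ and $\xi\in\mathbb R^n$, the kernel of $v\mapsto\xi\cdot z_v(\theta)$ vanishes for $s>\theta$. It equals $B_0^*e^{A_0^*(\theta-s)}\xi$ for $\max(t_0,\theta-h)<s<\theta$. If it vanishes on a subinterval of this interval, then $\xi\perp\mathcal R$ and the functional is zero.

We call $\varphi_1$ *locally attainable* if $0\in\operatorname{int}g(\mathcal U)$ in $\mathcal R\times Z$. Equivalently, a neighborhood of $\varphi_1$ in $\varphi_1+\mathcal A_\infty$ is attained with controls in $\mathcal U$. This implies (3.2).

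A feasible control $u$ has *margin* $\delta\ge0$ if, for a.e. $t\in T_1$, the closed ball in $\mathcal B$ of radius $\delta$ about $B_0u(t)$ lies in $B_0\Omega(t)$. The interiority hypothesis [8, (4.20)] says that $u^0$ has positive margin. Adapting a term of [9], we call $\varphi_1$ *regularly reachable* if some feasible control has positive margin.

For $t\in T_1$ and $p\in\mathcal B$ put
$$\sigma(t,p):=\max_{\omega\in\Omega(t)}p\cdot B_0(u^0(t)-\omega)\ge0,\qquad e_{t,p}(v):=-p\cdot A_1z_v(t-h).$$
By separation, the ball of radius $\delta$ about $y\in\mathcal B$ lies in $B_0(\Omega(t)-u^0(t))$ if and only if
$$p\cdot y+\sigma(t,p)\ge\delta\qquad\text{for all }p\in\mathcal B,\ |p|=1.\tag{4.4}$$

The *contact set* $\Gamma$ consists of the pairs $(\tau,p)\in T_1\times\mathcal B$ with $|p|=1$ such that
$$\{t\in T_1:|t-\tau|<\varepsilon,\ \sigma(t,p)<\varepsilon\}$$
has positive measure for every $\varepsilon>0$. This is a version of the closure in measure of Dubovitskii and Milyutin (see [11]). Since $\sigma$ is Lipschitz in $p$ uniformly in $t$, each pair outside $\Gamma$ has a neighborhood on which $\sigma$ is bounded away from zero, apart from a null set of times. In particular $\Gamma$ is compact.

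**Lemma 4.1.** (i) *If a feasible $u$ has margin $\delta\ge0$, then $e_{\tau,p}(u-u^0)\ge\delta$ on $\Gamma$.*

(ii) *Let $y\in C(T_1,\mathcal B)$ satisfy $p\cdot y(\tau)>0$ on $\Gamma$. There are $\theta\in(0,1]$ and $\delta>0$ such that the ball of radius $\delta$ about $\theta y(t)$ lies in $B_0(\Omega(t)-u^0(t))$ for a.e. $t\in T_1$.*

(iii) *$u^0$ has positive margin if and only if $\Gamma=\emptyset$.*

*Proof.* (i) The continuous function $y=-C(u-u^0)$ equals $B_0(u-u^0)$ a.e. Use (4.4) for $y(t)$, and let $t\to\tau$ through points where $\sigma(t,p)\to0$.

(ii) Choose $\beta>0$ with $p\cdot y(\tau)>\beta$ on $\Gamma$. The compact set $\{(t,p):|p|=1,\ p\cdot y(t)\le\beta\}$ misses $\Gamma$. So $\sigma\ge\delta_0>0$ on it, apart from a null set of times. Choose $\theta$ with $\theta\|y\|\le\delta_0/2$. Then (4.4) holds for $\theta y(t)$ with $\delta=\min(\theta\beta,\delta_0/2)$.

(iii) Apply (i) to $u^0$ and (ii) to $y=0$. □

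The next lemma is a counterpart of results in [9] for relaxed systems.

**Lemma 4.2.** *$\varphi_1$ is locally attainable if and only if it is regularly reachable and $0\in\operatorname{int}g_1(\mathcal U)$ in $\mathcal R$.*

*Proof.* Varying a control of margin $\delta>0$ on $T_1$ shows that $g(\mathcal U)$ contains $\{0\}\times\{\|y\|\le\delta\}$. A bounded convex set with this property is a neighborhood of $0$ if its projection to $\mathcal R$ is one.

Conversely, suppose $g(\mathcal U)\supset\{0\}\times\{\|y\|\le\eta\}$ with $\eta>0$. We may assume $\Gamma\ne\emptyset$. Take a finite $\varepsilon$-net $(\tau_i,p_i)$ in $\Gamma$. Choose pairwise disjoint sets $M_i$ of positive measure on which $|t-\tau_i|<\varepsilon$ and $\sigma(t,p_i)<\varepsilon$. There is $v\in\mathcal U-u^0$ with $G_1v=0$ and $G_2v=-\eta p_i$ on $M_i$. For a.e. $t\in M_i$,
$$e_{t,p_i}(v)=\eta+p_i\cdot B_0v(t)\ge\eta-\varepsilon.$$
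The functions $(t,p)\mapsto e_{t,p}(v)$ have a common Lipschitz constant for $|p|\le1$ and $v\in\mathcal U-u^0$. So $e_{\tau,p}(v)>0$ on $\Gamma$ if $\varepsilon$ is small.

Apply Lemma 4.1(ii) to $y=-Cv$. Put $u=u^0+\theta v$ on $T_0$, and select $u(t)\in\Omega(t)$ on $T_1$ with $B_0(u-u^0)=\theta y$. Then $u$ is feasible and has positive margin. □

**Lemma 4.3.** *Let $\varphi_1$ be regularly reachable. Then* (A1)–(A3) *hold in each of the following settings:*

(α) *$Y_0=L_1(T,\mathbb R^m)$, and $W$ is the unit ball of $L_2(T_1,\mathcal B)$, so that $Z_0=L_1(T_1,\mathcal B)$;*

(β) *$Y_0$ consists of the integrable kernels vanishing on $T_1$, and $W=Z_0=\{0\}$.*

*Moreover, each $e\in E$ equals $\int_\Gamma e_{\tau,p}\,d\nu$ for a finite Borel measure $\nu\ge0$.*

*Proof.* The operator $C$ is compact by the Arzelà–Ascoli theorem, which gives (A1). If $\bar u$ has positive margin, then $B(\bar u-u^0)$ is interior to $BQ_0$, which gives (A2).

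Let $c+B^*l_2\in Q_0^*$. In case (β), testing with variations supported in $T_0$ or in $T_1$ gives $c\in Q_0^*$ and $l_2\in S$. So (A3) holds with $\rho=0$.

In case (α), the Yosida–Hewitt theorem [22] gives $l_2=\rho+s$, where $\rho\in L_1$ and $s(y)=s(1_{M_k}y)$ for all $y$ and a sequence of sets $M_k\subset T_1$ whose measures tend to $0$. If $v\in\mathcal U-u^0$, then $1_{M_k}v$ and $v-1_{M_k}v$ also belong to $\mathcal U-u^0$. Testing with them and letting $k\to\infty$ yields $s(Bv)\ge0$ and $(c+B^*\rho)(v)\ge0$. This is (A3).

Finally, let $s\in S$. For continuous $y$ put $\hat y(\tau,p)=p\cdot y(\tau)$. If $\hat y>0$ on $\Gamma$, then $y\in BQ_0$ by Lemma 4.1(ii), so $s(y)\ge0$. Such functions $y$ exist by Lemma 4.1(i). Adding small multiples of one shows that $\hat y\ge0$ on $\Gamma$ already implies $s(y)\ge0$.

Thus $\hat y\mapsto s(y)$ is a well-defined positive functional on a subspace of $C(\Gamma)$ containing a strictly positive function. By the Krein extension theorem and the Riesz representation theorem, $s(y)=\int\hat y\,d\nu$ with $\nu\ge0$. (If $\Gamma=\emptyset$, then $s(y)=0$ for all continuous $y$.) Take $y=-Cv$. □

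An *adjoint system* consists of $l_0\le0$, $l_1\in\mathcal R$, a finite Borel measure $\nu\ge0$ on $\Gamma$, and $\psi\in L_1(T,\mathbb R^n)$ with $\psi(t)\in\mathcal B$ a.e. on $T_1$, such that
$$\psi(t)=l_1+\int_t^{t_1-h}\big[-l_0D_xf+A_0^*\psi(s)+A_1^*\psi(s+h)\big]ds+\int_{\{\tau>t+h\}}A_1^*p\,d\nu(\tau,p)\tag{4.5}$$
for $t\in T_0$, and
$$[l_0D_uf-B_0^*\psi(t)]\cdot[u^0(t)-\omega]\ge0\qquad\text{for all }\omega\in\Omega(t)\text{ and a.e. }t\in T.\tag{4.6}$$
The derivatives of $f$ are taken along $(x^0,u^0)$. For $\nu=0$ these are conditions (i) and (ii) of [8, Theorem 4.3], with $\psi(t_1-h)=l_1$.

**Lemma 4.4.** *Given $l_0$, $l_1$, $\nu$ and $\rho\in L_1(T_1,\mathcal B)$, equation* (4.5) *has a unique solution with $\psi=\rho$ a.e. on $T_1$. It is bounded on $T_0$. It satisfies* (4.6) *if and only if $(l_1,\rho)$ is a multiplier for $-l_0Dg_0(u^0)-\int e_{\tau,p}\,d\nu$.*

*Proof.* The equation is solved backwards by the method of steps. Multiply it by $\dot z_v$, integrate over $T_0$, and use Fubini's theorem and the equation for $z_v$. This gives
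$$\int_{T_0}\psi\cdot B_0v=l_1\cdot G_1v-l_0\int_{T_0}D_xf\cdot z_v+\int_{T_1}\rho\cdot Cv-\int e_{\tau,p}(v)\,d\nu.$$
Hence $-l_0D_uf+B_0^*\psi$ is the kernel of $-l_0Dg_0(u^0)+G^*(l_1,\rho)-\int e_{\tau,p}\,d\nu$. □

The following principle is of Dubovitskii–Milyutin type. It imposes no regularity on the optimal control.

**Theorem 4.1.** *If $\varphi_1$ is regularly reachable, every local solution has an adjoint system with $(l_0,l_1)\ne(0,0)$. If $\varphi_1$ is locally attainable, one can take $l_0=-1$. Otherwise one can take $l_0=0$, $\nu=0$ and $\psi=0$ a.e. on $T_1$.*

*Proof.* In the first case combine Lemmas 3.1 and 3.2, in setting (α), with Lemmas 4.3 and 4.4. In the second case Lemma 4.2 shows that $0$ is not interior to $g_1(\mathcal U)$. Separation gives $0\ne l_1\in\mathcal R$ with $G_1^*l_1\in Q_0^*$, and Lemma 4.4 applies. □

The condition that removes the measure is this:
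$$\begin{gathered}p\cdot A_1x(\tau-h)\le p\cdot A_1x^0(\tau-h)\quad\text{for all }(\tau,p)\in\Gamma\text{ and all trajectories }x\\ \text{with control in }\mathcal U,\quad x_{t_0}=\varphi_0,\quad x(t_1-h)=\varphi_1(-h).\end{gathered}\tag{4.7}$$
By Lemma 4.1(i), this inequality holds for all trajectories that reach the whole function $\varphi_1$. Condition (4.7) asks that the finite dimensional end condition already enforce it.

To pass from integrable to bounded adjoint variables we use one more condition. It requires a constant $\kappa$ such that, for a.e. $t\in T_1$, all $b\in\mathbb R^m$ and all $r\in\mathcal B$,
$$\begin{gathered}b+B_0^*r\in\Omega^+(t)\ \Longrightarrow\ \text{there is }r'\in\mathcal B\text{ with }|r'|\le\kappa|b|,\\ b+B_0^*r'\in\Omega^+(t)\ \text{ and }\ B_0^*(r-r')\in\Omega^+(t).\end{gathered}\tag{4.8}$$

**Lemma 4.5.** *Condition* (4.8) *holds if $B_0$ is injective, or if $\Omega(t)$ is a fixed polytope, or if $u^0$ has positive margin.*

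*Proof.* If $B_0$ is injective, take the unique $r'\in\mathcal B$ with $B_0^*r'=-b$.

For a polytope, $\Omega^+(t)$ ranges over finitely many polyhedral cones. Consider the polyhedron $\{r\in\mathcal B:b+B_0^*r\in\Omega^+(t)\}$. It is the sum of its recession cone $\{p\in\mathcal B:B_0^*p\in\Omega^+(t)\}$ and the convex hull of one point from each minimal face [20, Chapter 8]. Choose the points of least norm. They are given by finitely many linear functions of $b$, which yields $\kappa$.

If $u^0$ has margin $\delta>0$ and $r\neq0$, test with $\omega$ such that $B_0(\omega-u^0(t))=-\delta r/|r|$. This gives $\delta|r|\le|b|\operatorname{diam}\Omega(t)$, so $r'=r$ works. □

**Theorem 4.2.** *Assume* (4.2). *Let $\varphi_1$ be locally attainable, and let $B_0\Omega(t)$ have interior points in $\mathcal B$ for a.e. $t\in T_0$. For a feasible $u^0$ the following are equivalent:*

(a) *for every performance index for which $u^0$ is a local solution, there is an adjoint system with $l_0=-1$ and $\nu=0$;*

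(b) *the same holds for the linear indices $\int_{T_0}b(t)\cdot u(t)\,dt$ with $b\in L_\infty$;*

(c) *condition* (4.7) *holds.*

*Under* (4.8) *these are also equivalent to*

(d) *statement* (a) *with $\psi\in L_\infty$.*

*The assumption on interior points is automatic for constant $\Omega$. It is not needed for* (c)⇒(a) *and* (c)⇒(d).

*Proof.* The remark on constant $\Omega$ follows from Lemma 4.2. Clearly (d)⇒(a)⇒(b).

Put $\mathcal V=\{v\in\mathcal U-u^0:G_1v=0\}$. Condition (4.7) says that $e_{\tau,p}\ge0$ on $\mathcal V$ for all $(\tau,p)\in\Gamma$. By Lemma 3.1(ii), applied to $g_1$ alone,
$$c\ge0\text{ on }\mathcal V\iff c\text{ has a multiplier of the form }(l_1,0).\tag{4.9}$$

**(c)⇒(a).** Use setting (α). By Lemma 4.3, every $e\in E$ is nonnegative on $\mathcal V$, so $E\subset N_0$ by (4.9). Apply Theorem 3.1(ii) and Lemma 4.4.

**(c)⇒(d) under (4.8).** Let $(l_1,\rho)$ be a multiplier for $Dg_0(u^0)$ with $\rho\in L_1$. On $T_1$ we have $D_uf+B_0^*\rho\in\Omega^+(t)$. By (4.8) and measurable selection there is a bounded $\rho'$ with $D_uf+B_0^*\rho'\in\Omega^+(t)$ and $s:=\rho-\rho'\in S$. As above, $-C^*s$ has a multiplier $(l_1',0)$.

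Consider the kernel of $Dg_0(u^0)+G^*(l_1+l_1',\rho')$. On $T_1$ it is $D_uf+B_0^*\rho'$. On $T_0$ it is the sum of the kernels of $Dg_0(u^0)+G^*(l_1,\rho)$ and $-C^*s+G_1^*l_1'$. So it lies in $\Omega^+(t)$ a.e., and Lemma 4.4 gives (d).

**(b)⇒(c).** Suppose that (b) holds and (4.7) fails. Use setting (β), where $N_0=\{c\in Y_0:c\ge0\text{ on }\mathcal V\}$ by (4.9). By Lemma 4.1(i), some $e_{\tau,p}$ lies in $N\setminus N_0$. Theorem 3.1(i) then provides an extremal $a\in E\setminus N_0$.

This functional is a linear index as in (b), and $u^0$ minimizes it. So it has a multiplier $(l_1,\rho)$ with $\rho\in L_1$. Considering the kernel separately on $T_0$ and $T_1$ gives
$$a+C^*\rho\in N_0,\qquad B_0^*\rho(t)\in\Omega^+(t)\quad\text{a.e. on }T_1.\tag{4.10}$$
We show that $C^*\rho=0$, which contradicts $a\notin N_0$.

For measurable $M\subset T_1$ we have $1_M\rho\in S$ by (4.10). Hence
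$$e_M:=-C^*(1_M\rho)=\int_Me_{t,\rho(t)}\,dt\in N.$$
This is a Bochner integral in $Y_0$, since $e_{t,p}$ is continuous in $t$ and linear in $p$. Also $a-e_M=(a+C^*\rho)+e_{T_1\setminus M}\in N$. By extremality, $e_M=\alpha a+d$ with $\alpha\ge0$ and $d\in L$.

By Lemma 3.3(iii), $d$ and $-d$ have multipliers $(\xi,0)$ and $(\xi',0)$. Lemma 3.1(iii) gives $\xi'=-\xi$. Thus $d+G_1^*\xi$ vanishes on $\mathcal U-u^0$. This functional depends on $v$ only through $B_0v|_{T_0}$, so its kernel has the form $B_0^*w(t)$ with $w(t)\in\mathcal B$. For a.e. $t\in T_0$, the vector $w(t)$ is orthogonal to $B_0(\Omega(t)-u^0(t))$, which spans $\mathcal B$. Therefore $d=-G_1^*\xi$.

All the integrals $e_M$ thus lie in the finite dimensional space $\mathbb Ra+G_1^*\mathcal R$. By Lebesgue's differentiation theorem, so does $e_{t,\rho(t)}$ for a.e. $t$. By (K), if $e_{t,p}\ne0$, the essential support of its kernel ends exactly at $t-h$. Nonzero functionals $e_{t,\rho(t)}$ belonging to distinct times are therefore linearly independent. Hence $e_{t,\rho(t)}=0$ a.e., and $C^*\rho=0$. □

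**Corollary 4.1.** *Assume* (4.2). *Let $\varphi_1$ be regularly reachable, and let $u^0$ be a local solution satisfying* (4.7) *and* (4.8). *Then there is an adjoint system with $\nu=0$, $\psi\in L_\infty$ and $(l_0,\psi(t_1-h))\ne(0,0)$. If $\varphi_1$ is locally attainable, one can take $l_0=-1$.*

*Proof.* Use (c)⇒(d) if $\varphi_1$ is locally attainable, and Theorem 4.1 otherwise. □

**Remark 4.1.** If $u^0$ has positive margin, then $\varphi_1$ is regularly reachable, (4.7) is vacuous, and (4.8) holds. So Corollary 4.1 contains [8, Theorem 4.3] and shows that its hypotheses (4.18) and (4.19) are unnecessary.

The conjecture in [8] concerns a control without positive margin whose target has an attainable $W^{1,\infty}$-neighborhood; in that case $\mathcal B=\mathcal R=\mathbb R^n$. It predicts a performance index for which the maximum principle has only the trivial solution. The following form of it is true.

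**Corollary 4.2.** *Under the assumptions of Theorem* 4.2, *suppose that* (4.7) *fails. Then $u^0$ minimizes a time-dependent linear index whose only adjoint system with $\nu=0$ is zero.*

*Condition* (4.7) *fails in particular if, for some $(\tau,p)\in\Gamma$, the point $B_0u^0(t)$ is interior to $B_0\Omega(t)$ in $\mathcal B$ for a.e. $t\in T_0$ near $\tau-h$.*

*Proof.* Take an index violating (b). Scaling excludes $l_0<0$. For $l_0=0$, Lemmas 4.4 and 3.1(iii) give $l_1=0$ and $\psi=0$.

For the second assertion, Lemmas 4.2 and 4.1(i) give a feasible $\bar u$ with $e_{\tau,p}(\bar u-u^0)>0$. Hence $t_0<\tau-h<t_1-h$. If (4.7) held, (4.9) would give $l_1\in\mathcal R$ with $e_{\tau,p}+G_1^*l_1\in Q_0^*$. The kernel of this functional takes values in $B_0^*\mathcal B$, so by interiority it vanishes near $\tau-h$. Applying (K) to the right of $\tau-h$ gives $l_1=0$. Applying it to the left then gives $e_{\tau,p}=0$, a contradiction. □

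The example in [8] falls under the second assertion. The conjecture itself is false.

*Example 1.* Let $n=m=h=1$, $T=[0,2]$, $\varphi_0=0$, $\Omega=[-1,1]$ and
$$\dot x(t)=x(t-1)+u(t),\qquad u^0(t)=\begin{cases}1,&0\le t\le\frac12,\\-1,&\frac12<t\le1,\\-1+\operatorname{dist}(t,[\frac54,\frac74]),&1<t\le2.\end{cases}$$
Let $\varphi_1$ be the final segment of the corresponding trajectory $x^0$. The control $u^0$ lies on the boundary of $\Omega$ throughout $[\frac54,\frac74]$, so it has no positive margin.

Every trajectory with $|u|\le1$ and $x(1)=0$ satisfies $|x(s)|\le x^0(s)=\min(s,1-s)$ on $[0,1]$. In particular, $u^0$ minimizes $-\int_Tx\,dt$. Each such trajectory is continued to $\varphi_1$ by
$$u(t)=u^0(t)+x^0(t-1)-x(t-1)\in[-1,\tfrac14],\qquad t\in T_1.$$
The choice $u=0$ on $[0,1]$ gives values in $[-\frac34,-\frac12]$ on $T_1$. Also $g_1(\mathcal U)=[-1,1]$. By Lemma 4.2, a full $W^{1,\infty}$-neighborhood of $\varphi_1$ is attainable.

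Since the continuation is always admissible, Lemma 4.1(i) shows that (4.7) holds at every feasible control. Moreover $B_0=1$ is injective. By Theorem 4.2, every local solution for every performance index satisfies the maximum principle with $l_0=-1$, $\nu=0$ and $\psi\in L_\infty$. This refutes the conjecture.

*Example 2.* Condition (4.8) cannot be dropped from (c)⇒(d). Keep $n$, $h$, $T$ and $\varphi_0$. Let $\Omega$ be the unit disc in $\mathbb R^2$, $\varphi_1=0$, and
$$\dot x(t)=2x(t-1)+u_1(t).$$
The control $u=0$ has positive margin and $g_1(\mathcal U)=[-1,1]$, so $\varphi_1$ is locally attainable. Each trajectory with $x(1)=0$ is continued admissibly by $u=(-2x(t-1),0)$, so (4.7) holds at every feasible control.

Let $u^0=(1,0)$ on $[0,\frac12]$ and $u^0=(-1,0)$ on $(\frac12,1]$. On $T_1$ put
$$u_1^0=-1+2|t-\tfrac32|,\qquad u_2^0=-\sqrt{1-(u_1^0)^2},\qquad\rho=u_1^0/u_2^0.$$
Near $t=\frac32$ we have $\rho\sim\frac12|t-\frac32|^{-1/2}$, so $\rho\in L_1\setminus L_2$.

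The linear index $\int_{T_1}u_2\,dt-(C^*\rho)(u)$ has a bounded kernel. It has the multiplier $(0,\rho)$, because $(\rho(t),1)\in\Omega^+(t)=-\mathbb R_+u^0(t)$ a.e. on $T_1$. Hence $u^0$ minimizes it. With $l_0=-1$, condition (4.6) forces $\psi=\rho$ on $T_1$. The adjoint variable is therefore integrable but not square integrable.
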